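\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Near-Optimal One-Bit Decentralized Federated Learning for Every Topology and Gradient Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), $N$ nodes train a common model by exchanging quantized messages with their neighbors. The convergence bound of Chen et al.\ for quantized DFL vanishes only for i.i.d.\ data and shows no linear speedup. Later bounds for non-i.i.d.\ data remove these defects, but their cost per descent step is governed by the diameter or the spectral gap. We propose multirate predictive DFL (MP-DFL), which sends one bit per coordinate and one norm over each link per round. For smooth non-convex losses and any gradient divergence, its expected squared gradient norm after $K$ rounds of $\tau$ local samples is $O(\Lambda L\Delta/K+\sqrt{L\Delta\sigma^2/(N\tau K)})$, once $K$ exceeds a start-up time. The effective radius $\Lambda$ is at most the mean distance to a root. It can be smaller than both the diameter and the inverse square root of the spectral gap by a factor of order $\sqrt N$. We then prove a lower bound for every graph and every level of divergence. It holds in high dimension for all randomized protocols, even with unlimited messages. MP-DFL meets it within a constant factor for i.i.d.\ data, within $O(\sqrt{\log\log N})$ on planar and doubling networks, and within $O(\log N)$ on all networks.
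\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, gradient divergence, lower bounds, one-bit quantization.
\end{IEEEkeywords}

\section{Introduction}
Training data are increasingly produced on devices whose links are slow compared with their processors. Federated learning (FL) leaves the data on these devices and exchanges model information instead \cite{mcmahan}. Centralized FL collects this information at a server. Decentralized FL (DFL) uses only the links of a peer network \cite{lian}, so its speed depends on the topology as well as on the message size.

Quantization controls the message size. QSGD rounds gradients without bias \cite{qsgd}, and the methods in \cite{tang,choco} quantize differences between successive models. Chen, Liu, Chen and Wang \cite{chen} proposed LM-DFL, which combines such differences with $\tau$ local updates and an $s$-level Lloyd-Max quantizer. For $L$-smooth losses on $\R^d$, initial gap $\Delta$, variance $\sigma^2$ and i.i.d.\ data, their Theorem~3 bounds the mean squared gradient norm after $K$ rounds by
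\begin{equation}\label{source}
\frac{2L\Delta}{\tau\sqrt K}+\Big(1+\frac{d}{12s^2N}\Big)\frac{\tau\sigma^2}{\sqrt K}
+O\Big(\frac{\tau^2\sigma^2}{(1-\zeta)^2K}\Big),
\end{equation}
where $1-\zeta$ is the spectral gap. With gradient divergence $\delta>0$, their Lemma~2 has an additional term $\delta^2$ that does not decay.

Stronger guarantees for non-i.i.d.\ data are known. BEER \cite{beer} and MoTEF \cite{motef} allow compression under arbitrary divergence, and the latter has linear speedup in $N$. Without compression, a descent step costs $O(D)$ rounds on a graph of diameter $D$, or $\widetilde O((1-\zeta)^{-1/2})$ rounds of gossip \cite{lu,yuan}. The matching lower bounds in these works choose the worst graph with the given $D$ or $\zeta$. Tyurin and Richt\'arik \cite{tr} showed that the diameter is necessary on every graph, but in a class where only the global loss has to be $L$-smooth. Bounded divergence was studied for the server model in \cite{patel}.

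For i.i.d.\ data, the work in \cite{tr} trains on a ball of the network. It proves optimality among zero-respecting methods up to a factor $\log N$. Bandwidth limits were treated in \cite{ty1,ty2}, with polylogarithmic gaps and with lower bounds for sparsifying compressors.

However, these results do not determine the rate on a \emph{given} network under the assumptions of \cite{chen}, where every local loss is smooth and the divergence is bounded. We show that the diameter and the spectral gap can both overestimate it polynomially. The reason is that a small remote group has little influence on the curvature of the global loss, so its gradients may be stale. Our contributions are the following.
\begin{itemize}
\item \textbf{One-bit design with an effective radius:} We construct MP-DFL and prove a convergence bound that needs no i.i.d.\ hypothesis, has no error floor, and has linear speedup in $N\tau$. A descent step costs $O(\Lambda)$ rounds, and the diameter is paid only once.
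\item \textbf{Lower bound for every topology and divergence:} We bound the number of rounds of any randomized protocol in terms of ball volumes and distances between sets of nodes.
\item \textbf{Optimality of the design:} In the i.i.d.\ setting of \eqref{source}, we obtain the minimax rate on every graph up to absolute constants. For general $\delta$ a gap remains. It is $O(\log N)$ on all graphs and $O(\sqrt{\log\log N})$ on planar and doubling graphs.
\end{itemize}

Several ingredients come from earlier work. The design uses stochastic rounding \cite{qsgd}, differential coding \cite{tang,choco,chen}, tree relays \cite{relay,tr} and sums of stale gradients \cite{iag}. Bounds in terms of an average delay are known for asynchronous SGD \cite{cohen,ksj}. To get below the average, we combine weight prediction \cite{kosson} with an optimistic correction \cite{rs}, and analyze them by almost orthogonality \cite{stein}. The lower bound builds on chain functions \cite{carmon}, masked oracles \cite{arjevani} and the splitting of a chain between distant nodes \cite{scaman,lu}. We modify the chain so that the divergence does not grow with its length, and we mask single coordinates to avoid a logarithmic loss.

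Section~II describes the model and Section~III the design. Section~IV gives the convergence bound, and Section~V studies its optimality. Examples follow in Section~VI, and Section~VII concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\dist$ for the hop distance. The ball of radius $r$ around node $v$ is $\mathcal B(v,r)$, and $V(r)=\max_v|\mathcal B(v,r)|$. Radii are integers. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript are fixed.

\section{System Model}
\subsection{Learning Problem}
The network is a connected undirected graph with $N\ge2$ nodes. Node $i$ has a loss $F_i:\R^d\to\R$. Starting from a common point $x_0$, the nodes seek a point $\hat x$ with small error $\E\|\nabla F(\hat x)\|^2$, where
\[
F(x)=\frac1N\sum_{i=1}^NF_i(x).
\]
A \emph{query} of node $i$ at $x$ returns a stochastic gradient of $F_i$ at $x$, computed from a fresh sample.

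\subsection{Learning Strategy}
A \emph{protocol} runs for $K\ge1$ rounds. In each round, every node makes $\tau$ successive queries and then sends one message to each neighbor. Queries and messages are measurable functions of what the node has seen and of a random seed, which may be shared. The graph and the problem parameters are known.

Our algorithm sends only \emph{packets}. A packet consists of $d$ bits and one Euclidean norm, which is treated as exact, as in \cite{chen}. For comparison, LM-DFL sends two vectors per round, each with $d\lceil\log_2s\rceil+d$ bits and one norm. Our output is a model held by a node.

Our lower bound permits messages of any size. It also lets $\hat x$ depend on everything seen by all nodes. It therefore covers the network-averaged model used in \eqref{source}.

\section{MP-DFL Design}
We first describe the quantizer and its use on a tree, and then the learning algorithm.

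\subsection{Packet Quantizer}
For an integer $s\ge1$, let $b_s=\lceil\log_2(2e(s+2))\rceil$, and suppose that $b_s\le d$. Split the coordinates into at most $2b_s$ fixed blocks of length at most $d/b_s$. The quantizer $Q_s$ acts on each block separately and maps zero to zero. For a block $y\ne0$ of length $k$, it rounds each entry of $s\sqrt k\,y/\|y\|$ at random to an adjacent integer, preserving the mean. It then multiplies the result by $\|y\|/(s\sqrt k)$.

\begin{lemma}[\textbf{Packet Quantizer}]\label{lq}
For every $y\in\R^d$, we have $\E Q_s(y)=y$, and $\|Q_s(y)-y\|\le\|y\|/s$ surely. Each block fits in one packet.
\end{lemma}
\begin{proof}
Rounding is unbiased and moves each entry by less than one. This gives the first two claims. The integer vector of a block has $\ell_1$ norm at most $(s+1)k$. There are at most $2^k\binom{(s+2)k}{k}\le(2e(s+2))^k\le2^d$ such vectors.
\end{proof}

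\subsection{Differential Aggregation}
Consider a tree with root $v$ and depth at most $h$. For \emph{report} $p=0,1,\dots$, node $u$ has an input $z_u(p)$. Each $u\ne v$ shares with its parent a vector $Z_u(p)$, defined by $Z_u(-1)=0$ and
\begin{equation}\label{tree}
Z_u(p)=Z_u(p-1)+Q_s\Big(z_u(p)+\sum_{u'\text{ child of }u}Z_{u'}(p)-Z_u(p-1)\Big).
\end{equation}
The root estimates $\sum_uz_u(p)$ by $Z(p)=z_v(p)+\sum_{u\text{ child of }v}Z_u(p)$.

The blocks are pipelined. Each block of each report receives a distinct \emph{arrival round} $k$, and a node at depth $a$ sends that block in round $k-a+1$. Its children sent the same block one round earlier. Thus a report needs at most $2b_s$ arrival rounds, and no link carries two upward packets in a round.

\subsection{MP-DFL}
Choose a root $v$ and a radius $r\le\max_i\dist(v,i)$. Let $S=\mathcal B(v,r)$ and $m=|S|$. If $r=0$, MP-DFL is plain SGD at $v$.

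For $r\ge1$, fix a breadth-first tree of $S$ and group the rounds into \emph{steps} of $R\ge16$ rounds. Let $J\ge1$ be minimal with $8^JR\ge r$. Divide $S$ into the \emph{shells}
\[
S_1=\{i\in S:\dist(v,i)\le8R\},\qquad
S_j=\{i\in S:8^{j-1}R<\dist(v,i)\le8^jR\}\quad(2\le j\le J).
\]
Shell $j$ has lag $\ell_j=4\cdot8^j$ and depth bound $h_j=\min\{8^jR,r\}$. For $i\in S_j$, let $\tilde g_i(x)$ denote the mean of $4^{j-1}R\tau$ fresh stochastic gradients at $x$.

\textbf{Initialization:} Each $i\in S$ stores $g_i^0=\tilde g_i(x_0)$. A single report with resolution $s_0$ gives the root an estimate $Z^0$ of $\sum_{i\in S}g_i^0$.

\textbf{Local computation:} Put $x_t=x_0$ for $t\le0$. Shell $j$ predicts $x_t$ by
\[
y_t^j=2x_{t-\ell_j}-x_{t-2\ell_j}.
\]
It reports once every $4^j$ steps. With $t=p4^j$, the input of $i\in S_j$ to report $p$ is
\begin{equation}\label{report}
z_i(p)=\tilde g_i(y^j_t)+\big[\tilde g_i(x_{t-\ell_j})-\tilde g_i(y^j_{t-\ell_j})\big]-g_i^0 .
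\end{equation}
The bracket adds back the error of the prediction made one lag earlier.

\textbf{Inter-node communication:} Each shell runs its own copy of \eqref{tree}, on the tree cut at depth $h_j$, with resolution $s_j=4h_j$. Nodes outside the shell have zero inputs. Let $Z^j(p)$ be the result. In step $t\ge0$, the root computes
\begin{equation}\label{update}
g_t=\frac1m\Big(Z^0+\sum_{j=1}^JZ^j(\lfloor t/4^j\rfloor)\Big),\qquad x_{t+1}=x_t-\eta Q_4(g_t).
\end{equation}
The packets of $Q_4(g_t)$ are forwarded down the tree unchanged. All nodes of $S$ therefore recover the same iterates.

\begin{algorithm}[!t]
\caption{\textbf{MP-DFL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ball $S$, step length $R$, number of steps $T$, learning rate $\eta$, resolution $s_0$
\STATE Compute the vectors $g_i^0$ and deliver $Z^0$ to the root. Start the step counter at $-3\cdot8^J$.
\FOR{every shell $j$ and every $t=p4^j$ with $0\le t<T$, concurrently}
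\STATE Compute \eqref{report} in the $4^j$ steps beginning with step $t-3\cdot8^j$.
\STATE Aggregate it, using arrival rounds in the steps $t'\in[t-4^j,t)$ with $t'\equiv2^{j-1}\pmod{2^j}$.
\ENDFOR
\STATE Meanwhile, in steps $t=0,\dots,T-1$, the root applies \eqref{update} and broadcasts $Q_4(g_t)$.
\STATE The root outputs $\hat x=x_t$, with $t$ uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the schedule, which we now check. A broadcast takes at most $2b_4=12\le R$ packets, so shell $j$ knows $x_{t-\ell_j}$ at the start of step $t-3\cdot8^j$. The three batches in \eqref{report} take fewer than $4^j$ steps. They are ready by step $t-2\cdot8^j$, and no packet of the report leaves before then. The residue classes of different shells are disjoint. Each report has $2^jR$ arrival rounds available, and it needs at most $2b_{s_j}\le6j+2\log_2R+13\le2^jR$.

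\section{Performance of MP-DFL}
We bound the distortions caused by rounding and by prediction, and then derive the convergence rate.

\subsection{Preliminaries}
We use conditions 1--4 of \cite[Assumption~1]{chen}, with the variances as upper bounds. No mixing matrix is needed.

\begin{assumption}\label{ass}
For all $i$ and $x$:
\textup{1)} $F_i$ is $L$-smooth;
\textup{2)} $F(x_0)-\inf F\le\Delta$;
\textup{3)} the stochastic gradients of node $i$ are unbiased, with variance at most $\sigma_i^2$;
\textup{4)} $\|\nabla F_i(x)-\nabla F(x)\|\le\delta_i$.
\end{assumption}

Define
\[
\sigma_S^2=\frac1m\sum_{i\in S}\sigma_i^2,\qquad
\delta_S=\frac1m\min\Big\{\sum_{i\in S}\delta_i,\ \sum_{i\notin S}\delta_i\Big\},\qquad
\Gamma=2+\frac{\max_i\delta_i^2}{L\Delta}.
\]
When $S$ is the whole network, $\delta_S=0$, and $\sigma_S^2$ is the quantity $\sigma^2$ of \cite{chen}.

\begin{definition}[\textbf{Effective Radius}]
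Let $\omega_k$ be the fraction of $S$ at distance at least $k$ from $v$. For $r\ge1$, put
\[
\lambda=\max_{k\ge1}k\,\omega_k,\qquad\bar\lambda=\sum_{k\ge1}\omega_k,\qquad
\Lambda=\lambda\sqrt{\log_2(2\bar\lambda/\lambda)}.
\]
For $r=0$, put $\Lambda=0$.
\end{definition}
Here $\bar\lambda$ is the mean distance to the root. For $r\ge1$ we have $\frac12\le\lambda\le\bar\lambda\le\lambda(1+\ln N)$. Since $\log_2(2a)\le a^2$ for $a\ge1$, it follows that
\begin{equation}\label{Lam}
\lambda\le\Lambda\le\bar\lambda\le r,\qquad\Lambda\le C\lambda\sqrt{\log\log(8N)}.
\end{equation}

\subsection{Distortion of MP-DFL}
\begin{lemma}[\textbf{Aggregation Distortion}]\label{ltree}
In \eqref{tree}, let $s\ge4h$ and let the inputs have finite second moments. Suppose that the random bits for each rounding in report $p$ are independent of the collection of all inputs and all other rounding bits of reports $0,\dots,p$. Put $z_i(-1)=0$, and let $\mathcal T_u$ be the subtree rooted at $u$. Then, for every $P$,
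\[
\sum_{p=0}^{P-1}\E\Big\|Z(p)-\sum_iz_i(p)\Big\|^2\le\frac5{s^2}\sum_{p=0}^{P-1}\sum_{u\ne v}\E\Big\|\sum_{i\in\mathcal T_u}\big(z_i(p)-z_i(p-1)\big)\Big\|^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{atree}.\end{proof}

For $i\in S_j$, the noiseless prediction of $\nabla F_i(x_t)$ is
\[
\phi_i(t)=\nabla F_i(y^j_t)+\nabla F_i(x_{t-\ell_j})-\nabla F_i(y^j_{t-\ell_j}).
\]
\begin{lemma}[\textbf{Prediction Distortion}]\label{lpred}
Let $R\ge\Lambda$. For any points $x_0,\dots,x_T$, put $X^2=\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2$. Then
\[
\sum_{t=0}^{T-1}\Big\|\frac1m\sum_{i\in S}\big(\phi_i(t)-\nabla F_i(x_t)\big)\Big\|^2\le CL^2X^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{apred}.\end{proof}

With plain stale gradients, the triangle inequality gives such a bound for $R\ge\bar\lambda$. The two corrections in \eqref{report} make the errors of widely separated shells almost orthogonal as sequences in time. This replaces $\bar\lambda$ by $\Lambda$.

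\subsection{Convergence of MP-DFL}
\begin{theorem}[\textbf{Convergence of MP-DFL}]\label{tup}
Let Assumption~\ref{ass} hold, and let $S=\mathcal B(v,r)$ be any ball. Suppose that $K\ge C(r+\log\Gamma)$ and $d\ge C\log(NK\Gamma)$. With the parameters given in Appendix~\ref{aup}, MP-DFL uses at most $K$ rounds and at most one packet per directed link per round. Its output satisfies
\begin{equation}\label{main}
\E\|\nabla F(\hat x)\|^2\le C\left[\Big(\Lambda+\frac1\tau\Big)\frac{L\Delta}K+\sqrt{\frac{L\Delta\sigma_S^2}{m\tau K}}+\delta_S^2\right].
\end{equation}
In particular, if $S$ is the whole network, then for any gradient divergence
\begin{equation}\label{full}
\E\|\nabla F(\hat x)\|^2\le C\left[\frac{\Lambda L\Delta}K+\sqrt{\frac{L\Delta\sigma^2}{N\tau K}}\right].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{aup}.\end{proof}

\begin{remark}[\textbf{Comparison with LM-DFL}]
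\textup{The bound \eqref{source} is at least $2\sqrt{2L\Delta\sigma^2/K}$ for every $\tau$ and $s$. The leading term of \eqref{full} is smaller by a factor of order $\sqrt{N\tau}$, and it contains no $d/s^2$. The divergence affects only the start-up time, through a logarithm. We compare with \eqref{source} as stated and use no result of \cite{chen}. Its derivation treats the deterministic Lloyd-Max quantizer as unbiased for each fixed input, whereas the centroid rule only preserves the mean over the input distribution.}
\end{remark}

\begin{remark}[\textbf{Influence of Topology}]
\textup{Table~\ref{tab} compares \eqref{full} with other bounds for non-i.i.d.\ data. We always have $\Lambda\le D$, and Section~VI gives networks on which the gain is polynomial. This is consistent with the diameter lower bound of \cite{tr}, which does not impose condition 1 on the individual losses.}
\end{remark}

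\begin{table}[!t]
\centering
\caption{Order of the number of rounds for error $\epsilon^2$ with non-i.i.d.\ data, $\tau=1$, $M=L\Delta/\epsilon^2$. Every row also has the term $M\sigma^2/(N\epsilon^2)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Messages}&\textbf{Network term}\\
\midrule
MoTEF \cite{motef}&compressed, constant contraction&$M(1-\zeta)^{-3}+M\sigma\epsilon^{-1}(1-\zeta)^{-5/2}$\\
Accelerated gossip \cite{lu,yuan}&exact&$M(1-\zeta)^{-1/2}$, up to logarithms\\
Exact averaging \cite{lu,tr}&exact&$MD$\\
MP-DFL&one packet&$M\Lambda+D+\log\Gamma$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality of MP-DFL}
In this section $\sigma_i=\sigma$ and $\delta_i=\delta$ for all $i$. An \emph{instance} consists of losses and stochastic gradients satisfying Assumption~\ref{ass}. For a target error $\epsilon^2$, put $M=L\Delta/\epsilon^2$ and
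\begin{align}
K_{\rm var}&=M\min_{r\ge0}\Big\{\frac1\tau+r+\frac{\sigma^2}{V(r)\tau\epsilon^2}\Big\},\label{kvar}\\
K_{\rm div}&=\max_{A,B}\ \dist(A,B)\Big(1+M\frac{|A|}N\Big).\label{kdiv}
\end{align}
The maximum is over disjoint sets of nodes with $|B|\ge N/8$ and $\delta|A|\ge C_0\epsilon N$. It is zero if there is no such pair. The absolute constant $C_0$ is fixed in Appendix~\ref{alow}. Let $K_\star=K_{\rm var}+K_{\rm div}$.

The first quantity balances the radius of a ball against the number of samples it supplies. The second concerns groups $A$ that are too large to ignore. Such a group must be heard at least once, and about once in every $N/|A|$ descent steps.

\begin{theorem}[\textbf{Lower Bound on Every Network}]\label{tlow}
Let $M\ge C$ and $d\ge CM\log(MNK\tau)$. If a $K$-round protocol with arbitrary messages has error at most $\epsilon^2$ on every instance, then $K\ge cK_\star$.
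\end{theorem}
\begin{proof}See Appendix~\ref{alow}.\end{proof}

To compare the two bounds we use padded decompositions. A graph is \emph{$\kappa$-decomposable}, for $\kappa\ge1$, if the following holds for every real $a>0$. There is a random partition of the nodes into clusters of diameter at most $a$, measured in the whole graph, such that for each node $i$, with probability at least $1/2$, all nodes within distance $a/\kappa$ of $i$ lie in its cluster.

Every graph is $O(\log N)$-decomposable \cite{bartal}. Graphs that exclude a fixed minor, including planar graphs, are $O(1)$-decomposable \cite{kpr}. So are graphs of bounded doubling dimension \cite{gkl}. These statements are collected in this form in \cite{klmn}.

\begin{theorem}[\textbf{Near-Optimality on Every Network}]\label{tmatch}
Let $M\ge1$ and let the graph be $\kappa$-decomposable. Put
\[
\gamma=\begin{cases}1,&\delta<8C_0\epsilon,\\
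\min\{\log(8N),\ \kappa\sqrt{\log\log(8N)}\},&\text{otherwise}.\end{cases}
\]
There is a ball on which MP-DFL has error at most $C\epsilon^2$ on every instance after $K=\lceil C(\gamma K_\star+\log\Gamma)\rceil$ rounds, provided that $d\ge C\log(NK\Gamma)$.
\end{theorem}
\begin{proof}See Appendix~\ref{amatch}.\end{proof}

In the setting of \eqref{source}, no gap remains.

\begin{corollary}[\textbf{Minimax Rate for I.I.D.\ Data}]
Let $\delta=0$ and $d\ge CK\tau\log(NK\tau)$. On every graph, the least worst-case error of a $K$-round protocol is, up to absolute constants,
\[
\Psi=\min\left\{L\Delta,\ \min_{r\ge0}\left[\Big(r+\frac1\tau\Big)\frac{L\Delta}K+\sqrt{\frac{L\Delta\sigma^2}{V(r)\tau K}}\right]\right\}.
\]
This holds both for packets and for unlimited messages.
\end{corollary}
\begin{proof}
The point $x_0$ has error at most $2L\Delta$. This proves the upper bound unless $\Psi$ is attained at some $r\le cK$. In that case we apply Theorem~\ref{tup} with $\Lambda\le r$. For $r=0$, its proof needs no condition on $K$.

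Conversely, let $\epsilon^2=c'\Psi$, so that $1/c'\le M\le K\tau/c'$. If error $\epsilon^2$ were attainable, Theorem~\ref{tlow} would give $K\ge cK_{\rm var}$. For the minimizing $r$ in \eqref{kvar}, both terms in the bracket would then be at most $C\epsilon^2$. Hence $\Psi\le Cc'\Psi$, which fails for a small absolute constant $c'$.
\end{proof}
Thus, for i.i.d.\ data, no schedule of quantization levels improves the worst-case error after $K$ rounds by more than a constant factor over one bit per coordinate.

\section{Examples and Discussion}
\subsection{A Hub with a Remote Branch}
Attach a path of $n\le N/2$ nodes to the center of a star with $N-n$ nodes, and let $\sigma=0$. With the center as root, the whole network has $\Lambda\le\bar\lambda\le1+n^2/N$. Apart from the additive $\log\Gamma$, Theorems~\ref{tup} and \ref{tlow} give the following optimal orders for the number of rounds:
\[
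\begin{array}{ll}
M/\tau&\text{if }\delta\le c\epsilon,\\
M&\text{if }C\epsilon\le\delta\le c\epsilon N/n,\\
n+M(1+n^2/N)&\text{if }\delta\ge C\epsilon N/n.
\end{array}
\]
The upper bounds use $r=0$, $r=1$ and the whole network, respectively. For the second lower bound, take two halves of the network in \eqref{kdiv}. For the third, also take the outer half of the path as $A$ and the star as $B$.

For $n=\lfloor\sqrt N\rfloor$, MP-DFL needs $O(M+\sqrt N+\log\Gamma)$ rounds. Every other row of Table~\ref{tab} is $\Omega(M\sqrt N)$. Indeed, $D\ge n$, and the Rayleigh quotient of the position along the path shows that $1-\zeta=O(n^{-2})$ for every symmetric stochastic mixing matrix.

\subsection{Other Topologies}
Consider a tree with $\Theta(N/k^2)$ nodes at depth $k$, for $k$ up to order $\sqrt N$. Its diameter has order $\sqrt N$ and its mean depth has order $\log N$, while $\Lambda=O(\sqrt{\log\log N})$.

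Rings and tori of fixed dimension contain two sets of at least $N/8$ nodes at distance $\Omega(D)$. Since $\Lambda\le D$, the factor $\gamma$ can be replaced by a constant on these graphs.

On bounded-degree expanders with $\sigma=0$ and large $\delta$, the factor $\log N$ is a real loss in Theorem~\ref{tup}. There $\Lambda$ has order $\log N$, while the network term of \cite{motef} is $O(M)$. The loss disappears when $\sigma^2\ge\tau\epsilon^2\sqrt N$, because then $K_{\rm var}=\Omega(M\log N)$.

\section{Conclusion}
We have given a one-bit DFL method whose cost per descent step is an effective radius of the network, together with a lower bound for every graph and every gradient divergence. The bounds determine the minimax rate for i.i.d.\ data up to constants. For non-i.i.d.\ data they differ by the factor $\gamma$, an additive $\log\Gamma$ and a constant in the target error. Removing $\gamma$ remains open. MP-DFL also needs a breadth-first tree and knowledge of the problem parameters, and we make no claim that LM-DFL itself attains these rates.

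\appendices
\section{Proof of Lemma~\ref{ltree}}\label{atree}
Let $q_u(p)$ be the output of $Q_s$ minus its input in \eqref{tree}, with $q_u(-1)=0$. Induction from the leaves gives
\[
Z_u(p)=\sum_{i\in\mathcal T_u}\big(z_i(p)+q_i(p)\big).
\]
So the error at the root is $\sum_{u\ne v}q_u(p)$.

For fixed $p$, the vectors $q_u(p)$ are uncorrelated. To see this, label two distinct nodes so that $u\notin\mathcal T_{u'}$. Then $q_{u'}(p)$ and the quantizer input at $u$ do not depend on the bits used at $u$, and the rounding is unbiased. Hence the mean squared error at the root is $U_p=\sum_{u\ne v}\E\|q_u(p)\|^2$.

The quantizer input at $u$ is
\[
\sum_{i\in\mathcal T_u}\big(z_i(p)-z_i(p-1)\big)+\sum_{i\in\mathcal T_u\setminus\{u\}}q_i(p)-\sum_{i\in\mathcal T_u}q_i(p-1).
\]
Let $Y_p$ be the sum over $u\ne v$ of the mean square of the first term. Each node belongs to at most $h$ of these subtrees, so Lemma~\ref{lq} gives
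\[
U_p\le3s^{-2}(Y_p+hU_p+hU_{p-1}).
\]
Summing over $p$ and using $6h/s^2\le3/8$ proves the lemma.

\section{Proof of Lemma~\ref{lpred}}\label{apred}
Extend the sequence by $x_t=x_T$ for $t>T$. For a sequence $z$ indexed by $\mathbb Z$, write $\|z\|_2^2=\sum_t\|z_t\|^2$ and $(\partial_\ell z)_t=z_t-z_{t-\ell}$. Then $\|\partial_1x\|_2=X$ and $\|\partial_\ell x\|_2\le\ell X$.

\emph{Second differences.} Put $\beta_j=\|\partial_{\ell_j}^2x\|_2/\ell_j$. The Fourier multiplier that maps $\partial_1x$ to $\partial_\ell^2x/\ell$ is $(1-z^\ell)^2/(\ell(1-z))$, for $|z|=1$. With $a=|1-z|$, we have $|1-z^\ell|\le\min\{\ell a,2\}$. The squared modulus of the multiplier is therefore at most
\[
\min\{\ell^2a^2,\ 16/(\ell^2a^2)\}.
\]
Along $\ell=\ell_j$, these values are bounded by two geometric series with ratio $1/64$ and first term $4$. Parseval's identity gives
\begin{equation}\label{LP}
\sum_j\beta_j^2\le9X^2 .
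\end{equation}

\emph{Residuals.} Put $w_j=|S_j|/m$, $\alpha_j=w_j\ell_j$ and
\[
e_j(t)=\frac1m\sum_{i\in S_j}\big(\nabla F_i(x_t)-\nabla F_i(y_t^j)\big).
\]
These sequences have finite support. The vector in the lemma equals $-\sum_j(\partial_{\ell_j}e_j)(t)$. We have $x-y^j=\partial_{\ell_j}^2x$ and $\|\partial_\ell y^j\|_2\le3\ell X$. Smoothness thus yields, for every $\ell$,
\begin{equation}\label{res}
\|e_j\|_2\le L\alpha_j\beta_j,\qquad\|\partial_\ell e_j\|_2\le4Lw_j\ell X .
\end{equation}

\emph{Almost orthogonality.} The operators $\partial_\ell$ commute and have norm at most $2$. The adjoint of $\partial_\ell$ is $-\partial_\ell$ composed with a shift. For $j\le k$, put $I_{jk}=|\langle\partial_{\ell_j}e_j,\partial_{\ell_k}e_k\rangle|$. Then \eqref{res} gives two estimates:
\begin{align}
I_{jk}&\le4L^2\alpha_j\alpha_k\beta_j\beta_k,\label{near}\\
I_{jk}&\le2\|e_j\|_2\,\|\partial_{\ell_j}e_k\|_2\le8L^2\alpha_j\alpha_k\beta_j\,8^{j-k}X.\label{far}
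\end{align}

For $j\ge2$, the nodes of $S_j$ are at distance more than $8^{j-1}R=\ell_jR/32$ from the root. Consequently,
\[
\max_{j\ge2}\alpha_j\le\alpha:=32\lambda/R,\qquad\sum_{j\ge2}\alpha_j\le\alpha\bar\lambda/\lambda .
\]
Let $n=\lceil\log_2(\bar\lambda/\lambda)\rceil$. Use \eqref{near} when $k-j\le n$, and \eqref{far} otherwise. By \eqref{LP}, which also gives $\beta_j\le3X$,
\[
\Big\|\sum_{j\ge2}\partial_{\ell_j}e_j\Big\|_2^2
\le L^2\alpha^2X^2\Big(36(2n+1)+7\cdot8^{-n}\frac{\bar\lambda}\lambda\Big)
\le C\frac{\Lambda^2}{R^2}L^2X^2 .
\]
Finally, $\alpha_1\le32$, so $\|\partial_{\ell_1}e_1\|_2\le192LX$. The lemma follows.

\section{Proof of Theorem~\ref{tup}}\label{aup}
The vectors $\nabla F_i-\nabla F$ sum to zero over the network. Hence, for all $x$,
\begin{equation}\label{bias}
\Big\|\frac1m\sum_{i\in S}\nabla F_i(x)-\nabla F(x)\Big\|\le\delta_S .
\end{equation}

If $r=0$, an SGD step from $x$ to $x^+$ with $\eta\le1/L$ satisfies
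\[
\E F(x^+)\le F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\delta_S^2+\frac{L\eta^2}2\sigma_S^2 .
\]
Take $K\tau$ steps with $\eta=\min\{1/L,\sqrt{\Delta/(L\sigma_S^2K\tau)}\}$ and output a uniformly chosen query point. Summation gives \eqref{main}. From now on $r\ge1$.

\subsection{Parameters}
Set
\[
R=\left\lceil\max\Big\{16,\ \Lambda,\ \sqrt{\tfrac{K\sigma_S^2}{m\tau L\Delta}}\Big\}\right\rceil,\qquad
T=\Big\lfloor\frac K{2R}\Big\rfloor,\qquad s_0=4r\lceil\sqrt{K\Gamma}\rceil .
\]
The learning rate is $\eta=c/L$, with $c$ chosen below. Put $\nu^2=\sigma_S^2/(mR\tau)$, so that $\nu^2\le L\Delta R/K$. Since $\Lambda\ge1/2$, it suffices to prove that the error is at most $Cb^2$, where
\[
b^2=L\Delta R/K+\delta_S^2 .
\]

If $R>K/104$, the algorithm outputs $x_0$, whose error is at most $2L\Delta\le Cb^2$. Suppose that $R\le K/104$. Since $8^{J-1}R\le\max\{r,R\}$, at most $26(r+R)+2b_{s_0}$ rounds precede step $0$. By the hypothesis on $K$, this is at most $K/2$, so the algorithm ends within $K$ rounds. The hypothesis on $d$ ensures $b_s\le d$ for all resolutions used.

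\subsection{Error of the Gradient Estimate}
All vectors below have finite second moments. This follows by induction over time, since gradients grow at most linearly and $\|Q_s(y)\|\le2\|y\|$. For a random sequence $z$, call $(\E\sum_{t=0}^{T-1}\|z_t\|^2)^{1/2}$ its \emph{size}. Size obeys the triangle inequality.

Use the notation of Appendix~\ref{apred}, and let $\bar X^2=\E X^2$. Smoothness and $R\ge\lambda$ give
\begin{equation}\label{basic}
\|\partial_1\phi_i\|_2\le7LX,\qquad w_j\le8^{1-j}.
\end{equation}
For $i\in S_j$ and $p\ge-1$, write
\[
z_i(p)=\phi_i(p4^j)+\xi_i(p)-g_i^0 .
\]
Here $\xi_i(p)$ is the sampling noise, and $\xi_i(-1)=g_i^0-\nabla F_i(x_0)$. The query points of a report are fixed before its samples are drawn. Given these points, the noises of different nodes are independent and centered. Thus, for any $U\subseteq S_j$,
\begin{equation}\label{noise}
\E\Big\|\sum_{i\in U}\xi_i(p)\Big\|^2\le\frac{12}{4^jR\tau}\sum_{i\in U}\sigma_i^2 .
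\end{equation}
A report is not used before step $p4^j$, and its inputs involve only earlier iterates. So Lemma~\ref{ltree} applies to every shell.

The error $E_t=g_t-\nabla F(x_t)$ is the sum of the following terms.
\begin{enumerate}
\item \emph{Omitted nodes.} By \eqref{bias}, this term has size at most $\sqrt T\delta_S$.

\item \emph{Initialization.} We have $\|\nabla F_i(x_0)\|^2\le4L\Delta+2\delta_i^2\le2L\Delta\Gamma$. Lemma~\ref{ltree} with $P=1$ gives
\[
\frac1{m^2}\E\Big\|Z^0-\sum_{i\in S}g_i^0\Big\|^2\le\frac{5r}{s_0^2}(2L\Delta\Gamma+\nu^2)\le\frac{L\Delta}K+\nu^2 .
\]

\item \emph{Prediction.} By Lemma~\ref{lpred}, this term has size at most $CL\bar X$.

\item \emph{Reuse of reports.} Shell $j$ replaces $\phi_i(t)$ by $\phi_i(4^j\lfloor t/4^j\rfloor)$. The difference has norm at most $\sum_{k=0}^{4^j-1}\|(\partial_1\phi_i)(t-k)\|$. By \eqref{basic}, the shell contributes size at most $7\cdot4^jw_jL\bar X\le56\cdot2^{-j}L\bar X$.

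\item \emph{Sampling.} By \eqref{noise}, shell $j$ contributes size at most $2^{-j}\sqrt{12T}\,\nu$.

\item \emph{Rounding.} Shell $j$ makes $P=\lceil T/4^j\rceil$ reports, each used in at most $\min\{4^j,T\}$ steps. By \eqref{basic} and the Cauchy-Schwarz inequality,
\[
\sum_p\|\phi_i(p4^j)-\phi_i((p-1)4^j)\|^2\le49\cdot4^jL^2X^2 .
\]
Split $z_i(p)-z_i(p-1)$ into this difference and two noises. Each node lies in at most $h_j$ subtrees. Lemma~\ref{ltree} and \eqref{noise} therefore bound the squared size by
\[
\frac{\min\{4^j,T\}}{m^2}\cdot\frac{15h_j}{s_j^2}
\Big(49\cdot4^j|S_j|^2L^2\bar X^2+24P4^{-j}m^2\nu^2\Big)
\le C4^{-j}(L^2\bar X^2+T\nu^2).
\]
Here we used $15h_j\le s_j^2$, $w_j\le8^{1-j}$ and $P\min\{4^j,T\}\le2T$.
\end{enumerate}
The sums over $j$ are geometric. Hence there is an absolute constant $C_1$ with
\begin{equation}\label{err}
\mathcal E:=\E\sum_{t<T}\|E_t\|^2\le C_1(L^2\bar X^2+Tb^2).
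\end{equation}

\subsection{Descent}
Since $\|Q_4(g_t)-g_t\|\le\|g_t\|/4$,
\[
\langle\nabla F(x_t),Q_4(g_t)\rangle\ge\tfrac34\|g_t\|^2-\tfrac54\|E_t\|\|g_t\|\ge\tfrac12\|g_t\|^2-2\|E_t\|^2 .
\]
For $\eta L\le1/4$, smoothness gives
\[
F(x_{t+1})\le F(x_t)-\tfrac\eta4\|g_t\|^2+2\eta\|E_t\|^2 .
\]
Put $\mathcal G=\E\sum_{t<T}\|g_t\|^2$. Then $\mathcal G\le4\Delta/\eta+8\mathcal E$ and $\bar X^2\le2\eta^2\mathcal G$.

Choose $\eta=c/L$ with $c\le1/4$ and $2C_1c^2\le1/16$. Then \eqref{err} gives $\mathcal E\le\mathcal G/16+C_1Tb^2$. It follows that $\mathcal G+\mathcal E\le C(L\Delta+Tb^2)$. Since $T\ge K/(4R)$,
\[
\E\|\nabla F(\hat x)\|^2\le\frac{2(\mathcal G+\mathcal E)}T\le Cb^2 .
\]
This proves \eqref{main}. For \eqref{full}, use $\delta_S=0$ and $1/\tau\le2\Lambda$.

\section{Proof of Theorem~\ref{tlow}}\label{alow}
We construct one family of functions and use it for both terms of $K_\star$. We may take $x_0=0$.

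\subsection{Preliminaries of Proof}
Let $2\le T\le M$ and $n=\lfloor d/T\rfloor$. Divide the first $nT$ coordinates of $x$ into blocks $w_1,\dots,w_T\in\R^n$, and ignore the others. In any dimension, put
\[
\varrho(w)=\sqrt{1+\|w\|^2},\qquad u(w)=\nabla\varrho(w)=w/\varrho(w).
\]
We have $\|u\|<1$. The first two derivatives of $u$ are bounded in operator norm by absolute constants.

Draw independent uniform \emph{keys} $\theta_1,\dots,\theta_T\in\{\pm n^{-1/2}\}^n$, and let $a_t=\langle\theta_t,u(w_t)\rangle$. We say that $x$ \emph{hits} key $t$ if $a_t>1/8$. For a fixed vector $y$ with $\|y\|\le1$, Hoeffding's inequality gives
\begin{equation}\label{hoef}
\Pr(\langle\theta_t,y\rangle>1/16)\le e^{-n/512}.
\end{equation}

Fix smooth nondecreasing functions $\psi$ and $\varphi$. The first is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The second is $0$ on $(-\infty,1/8]$ and has $\varphi'\ge1$ on $[1/4,1/2]$. Define $q=(q_2,\dots,q_T)$ by
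\[
q=u\Big(\big(\psi(a_{t-1})(1-\psi(a_t))\big)_{t=2}^T\Big).
\]
The \emph{common part} $G$ and the \emph{hints} $H_t$ are
\begin{align*}
G(x)&=\sum_{t=1}^T\big(\varrho(w_t)-C_2\varphi(a_t)\big)-2\sum_{t=1}^{T-1}\psi(a_{t+1})a_t,\\
H_1(x;\vartheta)&=-\tfrac34\langle\vartheta,w_1\rangle,\qquad
H_t(x;\vartheta)=-4q_t^2\langle\vartheta,u(w_t)\rangle\quad(t\ge2).
\end{align*}
Let $f(x)=G(x)+\sum_tH_t(x;\theta_t)$. The \emph{$t$-truncation} of any of these functions is obtained by setting $\theta_t=\dots=\theta_T=0$.

\begin{lemma}[\textbf{Hard Function}]\label{lhard}
For a sufficiently large absolute constant $C_2$, the following hold.
\begin{enumerate}
\item $G$ is $C$-smooth, and $f(0)-\inf f\le CT$.
\item If $\max_t\|\vartheta_t\|\le\Theta$, then the gradient and Hessian of $\sum_tH_t(\cdot\,;\vartheta_t)$ have norm at most $C\Theta$ everywhere.
\item If $x$ does not hit key $T$, then $\|\nabla f(x)\|\ge1/4$.
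\item Suppose that $x$ hits no key of index at least $t$. Then $\nabla G$, $q$ and the derivative of $q$ at $x$ are unchanged by $t$-truncation. Also, $\nabla H_k(x;\vartheta)=0$ for all $k>t$ and all $\vartheta$. This extends to $k=t$ if $t\ge2$ and $x$ does not hit key $t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Each term of $G$ has bounded Hessian and involves at most two adjacent blocks. For the gap, $f(0)=T$ and $\varrho(w_1)+H_1(x;\theta_1)\ge0$. Each of the other $O(T)$ terms is at least $-C$.

2) The hint $H_1$ is linear, with gradient of norm at most $\Theta$. Each component of the argument of $u$ in the definition of $q$ involves two adjacent blocks and has bounded first and second derivatives. So this argument, and hence $q$, has bounded first and second derivatives as a map between Euclidean spaces. The map $x\mapsto y=(\langle\vartheta_t,u(w_t)\rangle)_{t\ge2}$ likewise has derivatives bounded by $C\Theta$. Moreover, $\|q\|\le1$ and $\|y\|_\infty\le\Theta$. The claim follows from the product rule and
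\[
\Big|\sum_tq_tq_t'y_t\Big|\le\|q\|\,\|q'\|\,\|y\|_\infty .
\]

3) Write $f=\sum_t\varrho(w_t)+H_1-W(a)$, where
\[
W(a)=C_2\sum_t\varphi(a_t)+2\sum_{t<T}\psi(a_{t+1})a_t+4\sum_{t\ge2}q_t^2a_t .
\]
By the argument for 2), the partial derivatives of the last two sums are bounded by an absolute constant on $[-1,1]^T$. Choose $C_2$ so that $W_t:=\partial W/\partial a_t\ge2$ whenever $a_t\in[1/4,1/2]$.

We claim that some index $t$ has $a_t\le1/2$ and satisfies either $t=1$ and $W_1\ge0$, or $t\ge2$ and $W_t\ge2$. This is clear if some $a_t$ lies in $[1/4,1/2]$. Otherwise, $\psi(a_t)\in\{0,1\}$ and $\psi'(a_t)=0$ for all $t$. Omitting undefined terms, we then have
\[
W_t=C_2\varphi'(a_t)+2\psi(a_{t+1})+4q_t^2\ge0 .
\]
If $\psi(a_1)=0$, take $t=1$. If $\psi(a_t)=0$ and $\psi(a_{t+1})=1$ for some $t$, take that $t$. In the remaining case, the indices with $\psi=1$ are exactly $1,\dots,t-1$, where $2\le t\le T$. Then $q_t^2=1/2$, and the claim follows.

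For this $t$, abbreviate $\varrho=\varrho(w_t)$ and $u=u(w_t)$. The block of $\nabla f$ with index $t$ is
\[
g=u-\frac{W_t}\varrho(\theta_t-a_tu)-\tfrac34\theta_1\mathbf 1_{t=1}.
\]
If $t=1$, then $\langle g,\theta_1\rangle\le a_1-3/4\le-1/4$. If $t\ge2$ and $W_t\ge\varrho$, then $\langle g,\theta_t\rangle\le a_t-1+a_t^2\le-1/4$. If $t\ge2$ and $W_t<\varrho$, then $\varrho>2$ and
\[
\langle g,u\rangle=1-\varrho^{-2}-W_ta_t\varrho^{-3}\ge5/8 .
\]
In every case $\|g\|\ge1/4$.

4) The functions $\psi,\varphi$ and their derivatives vanish on $(-\infty,1/8]$. Apart from the hints, $a_k$ occurs in the formulas only inside $\psi$ or $\varphi$, or multiplied by $\psi(a_{k+1})$. The coefficient $q_k$ has the factor $\psi(a_{k-1})$. This gives all the claims.
\end{proof}

\emph{Scaling.} Suppose that $f=\frac1N\sum_if_i$, with each $f_i$ being $L_0$-smooth. Put
\[
F_i(x)=\frac{64\epsilon^2L_0}L\,f_i\Big(\frac{Lx}{8\epsilon L_0}\Big).
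\]
Each $F_i$ is $L$-smooth, and gradients are multiplied by $8\epsilon$. The initial gap is at most $\Delta$ if $T\le cM/L_0$. We work in the unscaled coordinates below.

An output that does not hit key $T$ has $\|\nabla F\|^2\ge4\epsilon^2$. So, when the scaled losses form an instance for all keys, a protocol with error at most $\epsilon^2$ satisfies
\begin{equation}\label{must}
\Pr(\text{the output hits key }T)\ge3/4 .
\end{equation}

\emph{Causality.} The $K\tau$ successive query times are called \emph{slots}. The \emph{past} of a query consists of the earlier queries whose answers can reach its node before it is made. We treat the output as one more query, in an extra slot, whose past contains all the others. Given the seed, a query point is a function of the answers in its past.

\subsection{The Divergence Term}
Let $A,B$ be admissible in \eqref{kdiv}, and put $\mu=|A|/N$. The nodes of $A$ \emph{own} the odd hints and those of $B$ own the even hints:
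\[
f_i=G+\frac{N\mathbf 1_{i\in A}}{|A|}\sum_{t\text{ odd}}H_t(\cdot\,;\theta_t)+\frac{N\mathbf 1_{i\in B}}{|B|}\sum_{t\text{ even}}H_t(\cdot\,;\theta_t).
\]
These functions average to $f$. All gradients are exact.

By Lemma~\ref{lhard}, $\|\nabla f_i-\nabla f\|\le C/\mu$ everywhere. Fix $C_0$ so large that $\delta\mu\ge C_0\epsilon$ implies condition 4 after scaling. We may take $L_0=C/\mu$. If $T=2$, we may take $L_0=C$, because $H_1$ is linear and $|B|\ge N/8$. Since $M\ge C$, the choice $T=\max\{2,\lfloor c\mu M\rfloor\}$ therefore gives an instance.

For each $t$, run the protocol with the same seed on the $t$-truncated functions. This run is independent of $\theta_t,\dots,\theta_T$. Consider the event that, for every $t$, no query of this run hits a true key of index at least $t$. By \eqref{hoef}, it fails with probability at most $T^2(NK\tau+1)e^{-n/512}\le1/2$. By \eqref{must}, some outcome lies in this event and has an output that hits key $T$. Fix such an outcome.

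We claim that every query hitting a key of index at least $t$ has in its past a query made by an owner of hint $t$, which also hits key $t-1$ if $t\ge2$. Since the past relation is transitive, it suffices to treat a query whose past hits no key of index at least $t$. Suppose that the claim failed for it. By Lemma~\ref{lhard}(4) and induction over slots, all queries and answers in its past would agree with the $t$-truncated run. The query itself would then occur in that run, contrary to the choice of outcome.

Apply the claim to the output with $t=T$, then to the resulting query with $t=T-1$, and so on. We obtain $T$ queries, each in the past of the next, made alternately in $A$ and $B$. Hence
\[
K\ge(T-1)\dist(A,B)\ge c(1+\mu M)\dist(A,B).
\]
This proves $K\ge cK_{\rm div}$.

\subsection{The Variance Term}
Now let $f_i=f$ for all $i$, with $L_0=C$ and $T=\lfloor cM\rfloor\ge4$. For a small absolute constant $c_1$, let $w\ge0$ be the largest integer with
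\[
wV(\lfloor w/\tau\rfloor)\le c_1\sigma^2/\epsilon^2 .
\]
Put $h=\lfloor w/\tau\rfloor$. Let $p=1/(512wV(h))$ if $w\ge1$, and $p=1$ if $w=0$.

\emph{The oracle.} Each query draws a fresh mask $\chi\in\{0,1\}^n$ with independent entries of mean $p$. With $\odot$ denoting the entrywise product, the answer is
\[
\nabla G(x)+\sum_t\nabla H_t(x;\chi\odot\theta_t/p).
\]
It is unbiased, since the hints are linear in their second argument. The number $\|\chi\odot\theta_t/p-\theta_t\|^2$ is the same for all $t$ and has mean $(1-p)/p$. By Lemma~\ref{lhard}(2), the scaled variance is at most $C\epsilon^2(1-p)/p$. This is at most $\sigma^2$ for small $c_1$.

\emph{Intervals.} If $w<\tau$, divide the slots of each round into $\lceil\tau/(w+1)\rceil$ intervals of at most $w+1$ slots. If $w\ge\tau$, divide time into intervals of $h$ rounds, the last possibly shorter. The output forms its own interval. In both cases there are at most $2K\tau/(w+1)+2$ intervals. Each has at most $w+1$ slots, with at most $h$ exchanges between them.

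For a query position $z$, let $\mathcal P_z$ be the part of its past that lies in its own interval. Then $|\mathcal P_z|\le wV(h)$. Let $I_z$ be the union of the supports of the masks in $\mathcal P_z$. The coordinates belong to $I_z$ independently, each with probability at most $1/512$. Therefore
\[
\Pr(|I_z|>n/256)\le e^{-cn}.
\]

\emph{Simulated queries.} For $t\ge2$, define a point $z^{(t)}$ as follows. Run the protocol with the same seed and masks on the $t$-truncated oracle. To the answers in $\mathcal P_z$ only, add $\nabla H_t(x;\chi\odot\theta_t/p)$, evaluated with the truncated $q$ and the true $\theta_t$. Let $z^{(t)}$ be the point queried at position $z$.

Given the seed, the masks and the earlier keys, this point depends on $\theta_t,\dots,\theta_T$ only through the entries of $\theta_t$ in $I_z$. If $|I_z|\le n/256$, those entries contribute at most $\sqrt{|I_z|/n}\le1/16$ to $a_t$. Apply \eqref{hoef} to the remaining entries and to the later keys, and take a union bound. With probability at least $1/2$, no point $z^{(t)}$ hits a key of index at least $t$. By \eqref{must}, we can fix an outcome with this property in which the true output hits key $T$.

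\emph{Progress.} Let $s_t$ be the first slot of the true run in which a key of index at least $t$ is hit. Then $s_1\le\dots\le s_T$. Suppose that $s_{t-1}$ and $s_t$ lie in the same interval, and let $z$ be the position of such a hit in slot $s_t$.

No query in the past of $z$ hits a key of index at least $t$. Those outside $\mathcal P_z$ precede $s_{t-1}$, so they do not hit key $t-1$ either. By Lemma~\ref{lhard}(4) and induction over slots, the true and simulated runs agree on the past of $z$. The point queried at $z$ is therefore $z^{(t)}$, a contradiction.

Thus $s_1,\dots,s_T$ lie in distinct intervals. This gives $T\le2K\tau/(w+1)+2$, and so $K\ge cM(w+1)/\tau$. Finally, take $r=\lfloor(w+1)/\tau\rfloor$. The maximality of $w$ gives
\[
\frac1\tau+r+\frac{\sigma^2}{V(r)\tau\epsilon^2}\le\Big(2+\frac1{c_1}\Big)\frac{w+1}\tau .
\]
Hence $K\ge cK_{\rm var}$, which completes the proof of Theorem~\ref{tlow}.

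\section{Proof of Theorem~\ref{tmatch}}\label{amatch}
Put $k_\star=K_\star/M$. By Theorem~\ref{tup}, it suffices to find a ball with
\begin{equation}\label{goal}
\delta_S\le C\epsilon,\qquad\frac1\tau+\frac{\sigma^2}{m\tau\epsilon^2}\le Ck_\star,\qquad
\Lambda\le C\gamma k_\star,\qquad r\le C\gamma K_\star .
\end{equation}
If $\delta<8C_0\epsilon$, take a minimizing radius in \eqref{kvar} and a largest ball of that radius. Then \eqref{goal} follows from $\delta_S\le\delta$ and $\Lambda\le r$.

Suppose that $\delta\ge8C_0\epsilon$. We may assume $\kappa\le C\log N$, so that $\kappa\le C\gamma$. Let $\rho\ge1$ be the least positive integer with $V(\rho)>N/8$, and let $v$ attain $V(\rho)$.

\emph{The radius $\rho$.} We first find disjoint sets $A,B$, each of size at least $N/8$, with $\dist(A,B)\ge\rho/(2\kappa)$. If $\rho=1$, divide the nodes as evenly as possible.

If $\rho\ge2$, use a padded decomposition with diameter bound $\rho-1$. Every cluster has at most $N/8$ nodes. Call a node padded if its cluster contains all nodes within distance $(\rho-1)/\kappa$ of it. Some partition has at least $N/2$ padded nodes. Add the padded nodes to $A$ one cluster at a time, until $|A|\ge N/8$. Then $|A|\le N/4$. Let $B$ consist of the remaining padded nodes. These sets have the required sizes and distance.

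The pair is admissible in \eqref{kdiv}, so
\begin{equation}\label{rho}
\rho\le16\kappa k_\star .
\end{equation}

\emph{The ball.} Let $\mu_k$ be the fraction of all $N$ nodes at distance at least $k$ from $v$. Let $r\ge\rho$ be minimal with $\delta\mu_{r+1}<C_0\epsilon$, and take $S=\mathcal B(v,r)$. Since $m>N/8$, we have $\delta_S\le8\delta\mu_{r+1}\le8C_0\epsilon$. The second condition in \eqref{goal} follows from \eqref{kvar} and $V\le N<8m$.

For $2\rho\le k\le r$, minimality gives $\delta\mu_k\ge C_0\epsilon$. So the sets $A=\{i:\dist(v,i)\ge k\}$ and $B=\mathcal B(v,\rho)$ are admissible in \eqref{kdiv}. Their distance is at least $k/2$, and therefore
\[
k(1+M\mu_k)\le2K_\star .
\]
It follows that $r\le2\rho+2K_\star$, and that $k\omega_k\le8k\mu_k\le16k_\star$ for these $k$. Together with \eqref{rho}, this gives $r\le C\gamma K_\star$ and
\[
\lambda\le C\kappa k_\star,\qquad
\bar\lambda\le2\rho+16k_\star(1+\ln N)\le Ck_\star\log(8N).
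\]
The two upper bounds on $\Lambda$ in \eqref{Lam} now yield $\Lambda\le C\gamma k_\star$. This proves \eqref{goal} and the theorem.

\end{document}
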